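# A short proof of value consistency for two-phase treatment regimes with competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individualized treatment regimes for competing risks data must weigh overall survival against the incidence of a priority cause of failure. Zhou, Freeman, McGinigle and Kosorok (2024) proposed a two-phase regime estimator built from random forests, and their main theorem states that its value is consistent. We give a short proof of this theorem, forest analysis included. The proof uses a deterministic bound for the Aalen–Johansen estimator, a count of the observations whose node crosses a fixed hyperplane, and the Vapnik–Chervonenkis inequality for boxes. We assume the usual causal conditions, conditionally independent censoring that is Lipschitz in bounded covariates, and a positive probability of remaining at risk. We also assume regular random-split trees with terminal node size of order $n^\beta$, $1/2<\beta<1$, and no probability mass at the tolerance threshold. No covariate density and no smoothness of the failure distribution are needed. The estimated value converges to the optimal value whenever the latter is well defined. If ties give optimal regimes different values, it approaches the set of those values.

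*Some keywords:* precision medicine; random forests; cumulative incidence function; consistency

# 1 Introduction

In precision medicine, an individualized treatment regime (ITR) assigns treatment according to a patient's covariates. Its value is the mean outcome it would produce in the population. With competing risks (CR), one outcome is rarely enough: two treatments can offer similar overall survival (OS) and still differ in the incidence of a priority cause (PC) of failure.

Zhou et al. (2024) handle this in two phases. They first retain the treatments whose restricted mean survival is within a tolerance of the best. Among these, they select the one with the smallest integrated cumulative incidence function (CIF) for the PC. Both criteria are estimated by forests. Their Theorem 1 states that the bivariate value of the estimated regime converges to the optimal value.

Their proof rests on two theorems asserting that the forests are consistent uniformly in the covariates. The survival forest is treated as an infinite-dimensional Z-estimator, through a lemma and five propositions, with entropy bounds and the shrinkage of nodes taken from earlier papers. The incidence forest needs a second argument, based on Donsker classes and Hadamard differentiability.

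We give a shorter route. The value is an average over patients, so it suffices to estimate the two criteria in $L_1$. Two observations make this easy.

1. If censoring varies little within a node, the Kaplan–Meier (KM) and Aalen–Johansen (AJ) estimators recover the *node averages* of the true curves, however much those curves vary. One deterministic lemma covers both forests.
2. When a node that crosses a fixed hyperplane is split parallel to it, at most one daughter still crosses it. Most observations therefore end up in nodes contained in single cells of any fixed grid. Node volumes and side lengths never have to be tracked.

Section 2 reviews earlier work and the two facts from which we start. Section 3 describes the estimator, Section 4 states the results, and Section 5 discusses their scope. The Supplementary Material, which follows Section 5, contains complete proofs.

# 2 Background

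## 2.1 Consistency of tree-based methods for survival and CR outcomes

The closest work is Zhou et al. (2024), which builds on the survival forests of Cho et al. (2023). Regular random-split trees go back to Meinshausen (2006) and Wager and Walther (2015). Cui et al. (2022) analyze their survival versions under density and smoothness conditions. Ishwaran and Kogalur (2010) and Bladt and Lemvig (2026b) prove consistency of survival and multi-state forests, respectively, for covariates with finitely many values.

Bladt and Lemvig (2026a) give elementary proofs for honest regression forests, which use separate data for splitting and estimation. Their Proposition 2.23 shows that, for centered trees, a random choice of split variable need not make the largest node diameter vanish. Our argument needs neither honesty nor uniform shrinkage.

Several of our ingredients are classical.

- Bounding the loss in value by the probability of a wrong decision is the first step of Zhou et al. (2024).
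- The weighted representations of the KM and AJ estimators are those of Satten and Datta (2001) and Geskus (2011).
- The integral equation in our Lemma 1 is the counterpart of the one solved in Proposition 2 of Zhou et al. (2024), with failure and censoring exchanged; see also Kosorok (2008). General continuity results for these estimators are due to Gill and Johansen (1990).
- Distribution-free consistency of trees with quantile cuts goes back to Gordon and Olshen (1980), who later considered KM trees (Gordon and Olshen, 1985). Our Lemma 2 adapts to random splits the device of counting cells cut by a fixed hyperplane, familiar from median trees (Devroye et al., 1996, Chapter 20).
- Uniform deviation bounds are a standard way to handle data-dependent nodes (Wager and Walther, 2015; Bettinger et al., 2026).

Our contribution is to combine these ideas into a short, complete proof under weaker conditions.

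## 2.2 Foundational survival and empirical process ideas

Consider a finite sample of observed times $X_i$ with labels $\Delta_i\in\{0,1,2\}$, where $0$ denotes censoring. Let $Y(t)$ be the fraction of the sample with $X_i\ge t$. Let $N_j(I)$ be the fraction with $X_i\in I$ and $\Delta_i=j$. With $0/0=0$, the KM and AJ estimators are

$$
\widehat S(t)=\prod_{u\le t}\Big(1-\frac{N_1(\{u\})+N_2(\{u\})}{Y(u)}\Big),\qquad
\widehat F_j(t)=\int_{[0,t]}w\,dN_j,\qquad w(u)=\frac{\widehat S(u-)}{Y(u)}. \tag{1}
$$

Comparing jumps shows that $\widehat S+\widehat F_1+\widehat F_2=1$.

A *box* is a product of intervals. Boxes in $\mathbb R^q$ pick out at most $(n+1)^{2q}$ subsets of any $n$ points. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) therefore gives, for the empirical measure $\mathbb P_n$ of $n$ independent draws from any law $P$ on $\mathbb R^q$,

$$
\Pr\Big\{\sup_{R\text{ a box}}|\mathbb P_nR-PR|>x\Big\}\le 8(n+1)^{2q}e^{-nx^2/32},\qquad x>0. \tag{2}
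$$

This is the only external result we use beyond basic measure theory.

# 3 Methods

## 3.1 Framework and Notation

A patient has covariates $Z\in[0,1]^p$, treatment $A$ in a finite set $\mathcal A$, failure time $T\ge0$, cause $\epsilon\in\{1,2\}$, and censoring time $C\ge 0$. Cause 1 is the PC. We observe $n$ independent copies of $(Z,A,X,\Delta)$, where $X=T\wedge C$ and $\Delta=\epsilon\,\mathbf 1\{T\le C\}$. Conditionally on $A=a$ and $Z=z$, write

$$
S(t\mid a,z)=\Pr(T>t),\qquad F_j(t\mid a,z)=\Pr(T\le t,\epsilon=j),\qquad G(t\mid a,z)=\Pr(C\ge t).
$$

For a fixed horizon $\tau<\infty$, the two criteria are

$$
\phi_1(a,z)=\int_0^\tau S(t\mid a,z)\,dt,\qquad \phi_2(a,z)=\int_0^\tau F_1(t\mid a,z)\,dt .
$$

Both lie in $[0,\tau]$. A regime is a measurable map $d$ with $d(z)\in\mathcal A(z)$, where $\mathcal A(z)\subseteq\mathcal A$ is a nonempty feasible set depending measurably on $z$. One may take $\mathcal A(z)=\mathcal A$. The value of $d$ is

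$$
\mathbb V(d)=\int\big(\phi_1(d(z),z),\ \phi_2(d(z),z)\big)^T\,P_Z(dz).
$$

Given a tolerance $0<\alpha_\phi<1$, define

$$
\begin{aligned}
B(a,z)&=\phi_1(a,z)-(1-\alpha_\phi)\max_{b\in\mathcal A(z)}\phi_1(b,z),\\
A^s(z)&=\{a\in\mathcal A(z):B(a,z)\ge0\},\\
D(z)&=\operatorname*{arg\,min}_{a\in A^s(z)}\phi_2(a,z).
\end{aligned} \tag{3}
$$

A regime is *optimal* if $d(Z)\in D(Z)$ almost surely. Let $\mathcal V^0$ be the set of values of optimal regimes. The optimal value $\mathbb V(d^0_{\rm opt})$ is well defined exactly when $\mathcal V^0$ is a single point, as happens when the optimal regime is unique.

## 3.2 Estimators

### 3.2.1 Random Forests

A tree for arm $a$ is grown on the $n_a$ observations with $A_i=a$. Starting from $[0,1]^p$, each nonterminal node is divided into its parts $\{z_\ell\le s\}$ and $\{z_\ell>s\}$, for some coordinate $\ell$ and cut point $s$. The tree predicts at $z$ by applying (1) to the observations in the terminal node containing $z$.

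The survival forest averages KM curves over its trees, and the incidence forest averages AJ curves. Integrating over $[0,\tau]$ gives $\widehat\phi_1(a,z)$ and $\widehat\phi_2(a,z)$. The two forests may use different trees, and the number of trees may vary arbitrarily with $n$.

Zhou et al. (2024) choose splits by a mean difference statistic or by Gray's statistic, the latter with a minimum number of failures per node. We allow any rule, however it uses the outcomes, provided the trees satisfy Assumptions 4 and 5 below.

### 3.2.2 Estimation Procedure

For each $z$:

(i) Phase 1: compute $\widehat B(a,z)$ and $\widehat A^s(z)$ by putting $\widehat\phi_1$ in place of $\phi_1$ in (3).

(ii) Phase 2: let $\widehat d_{\rm opt}(z)$ minimize $\widehat\phi_2(a,z)$ over $\widehat A^s(z)$, breaking ties in any measurable way.

This is Algorithm 2 of Zhou et al. (2024).

# 4 Theoretical Properties

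We first recall the conditions on the trees. Split probabilities refer to the algorithm's own randomization.

**Definition 1** (Regular and random-split trees). *A tree is $\alpha$-regular if each daughter receives at least a fraction $\alpha$ of its parent's observations. It is $\gamma$-random-split if, given the sample and the splits at its ancestors, each nonterminal node is split on each coordinate with probability at least $\gamma$.*

Assumptions 1–3 concern the data, Assumptions 4–5 the trees, and Assumption 6 the threshold in Phase 1.

**Assumption 1** (Identification). *The stable unit treatment value assumption and strong ignorability hold, so that $\phi_1$ and $\phi_2$ equal their counterfactual versions. For some $L>0$ and every $a$, $\Pr(A=a\mid Z)\ge L$ almost surely. Given $(A,Z)$, the censoring time is independent of $(T,\epsilon)$.*

**Assumption 2** (Follow-up). *For some $M>0$, $\Pr(X\ge\tau\mid A=a,Z=z)\ge M$ for all $a,z$.*

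**Assumption 3** (Lipschitz censoring). *For some $L_G<\infty$, $|G(t\mid a,z)-G(t\mid a,z')|\le L_G\|z-z'\|_\infty$ for all $a,z,z'$ and $t\le\tau$.*

**Assumption 4** (Terminal node size). *Nodes are split until they hold fewer than $2n_{\min}$ observations, and each daughter holds at least $n_{\min}$. Here $n_{\min}\asymp n^\beta$ with $1/2<\beta<1$.*

**Assumption 5** (Splits). *All trees are $\alpha$-regular and $\gamma$-random-split, for fixed $\alpha,\gamma>0$.*

**Assumption 6** (Threshold). *For each $a$, $\Pr\{a\in\mathcal A(Z),\,B(a,Z)=0\}=0$.*

These conditions all hold in the setting of Zhou et al. (2024), as the table shows.

| Here | Zhou et al. (2024) |
|---|---|
| Assumption 1 | Assumptions 1–3, and the independent censoring on which their proofs rely without numbering it |
| Assumptions 2–3 | The at-risk bound and the censoring half of Assumption 7 |
| Assumption 4 | Assumption 5, with the stopping rule of Algorithms 1 and S1 |
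| Assumption 5 | Assumption 6, with $\gamma=\psi/p$ for their constant $\psi$ |
| Assumption 6 | A consequence of Assumption 10 |

We do not use their Lipschitz condition on $S$, the density bounds in their Assumption 8, or their Assumption 9. Their Assumption 11 holds automatically.

## 4.1 Individualized Treatment Rule Estimator

From now on, $Z$ inside a probability or expectation that involves an estimator denotes a new patient, independent of the sample and the trees.

**Theorem 1** (Consistency of the ITR estimator). *Under Assumptions 1–6, as $n\to\infty$,*

$$
\Pr\{\widehat d_{\rm opt}(Z)\notin D(Z)\}\to0
\qquad\text{and}\qquad
\inf_{v\in\mathcal V^0}\|v-\mathbb V(\widehat d_{\rm opt})\|\xrightarrow{p}0,
$$

*where $\|\cdot\|$ is the Euclidean norm. In particular, whenever the optimal value is well defined,*

$$
\|\mathbb V(d^0_{\rm opt})-\mathbb V(\widehat d_{\rm opt})\|\xrightarrow{p}0 .
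$$

The last display is Theorem 1 of Zhou et al. (2024), whose notation presupposes one optimal value. If $\mathcal V^0$ has two points, that display cannot hold for both. Section C shows that this can happen, and that fixing a priority order on the treatments does not restore it. The set formulation covers this case too.

## 4.2 Random Forests

Theorem 1 follows from a single statement about both forests.

**Theorem 2** ($L_1$ consistency of the forests). *Under Assumptions 1–5, for each $a\in\mathcal A$ and $k=1,2$,*

$$
\mathbb E\,|\widehat\phi_k(a,Z)-\phi_k(a,Z)|\to0 .
$$

# 5 Discussion

We have proved value consistency of the two-phase estimator from two elementary lemmas and inequality (2). The simplification has three sources: 1) errors are averaged over patients, as the value itself is; 2) each node is compared with its own average failure distribution; and 3) node shrinkage is measured by counting observations, which is what regularity directly controls. The last two also remove the smoothness condition on failure times and the density condition on covariates.

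The result has limits. It gives no rate, and it says nothing about convergence uniformly in the covariates, which Theorems 2 and 3 of Zhou et al. (2024) assert and which the value does not require. As in their algorithms, each tree uses its whole treatment arm and is grown to the stated node size. Bootstrapped trees and trees halted earlier are not treated here.

# Supplementary Material

# A Proof of Theorem 1

*Proof of Theorem 1.* We use Theorem 2, which is proved in Section B. Put

$$
W_n(z)=\max_{a,k}|\widehat\phi_k(a,z)-\phi_k(a,z)|,
$$

so that $\mathbb E W_n(Z)\to0$. Let $3\rho(z)>0$ be the smallest nonzero number among $\tau$, the $|B(a,z)|$, and the $|\phi_2(a,z)-\phi_2(b,z)|$, for $a,b\in\mathcal A(z)$.

By Assumption 6, for almost every $z$ no feasible $a$ has $B(a,z)=0$. Take such a $z$ and suppose $W_n(z)\le\rho(z)$. Then $|\widehat B(a,z)-B(a,z)|\le2\rho(z)<|B(a,z)|$ for every feasible $a$, so $\widehat A^s(z)=A^s(z)$. Every strict inequality between the values $\phi_2(a,z)$ is also preserved by the estimates. Hence $\widehat d_{\rm opt}(z)\in D(z)$. By Markov's inequality, for every $x>0$,

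$$
\Pr\{\widehat d_{\rm opt}(Z)\notin D(Z)\}\le\Pr\{\rho(Z)<x\}+x^{-1}\mathbb E W_n(Z).
$$

Letting $n\to\infty$ and then $x\downarrow0$ proves the first claim.

Now fix an optimal regime $d^0$. Let $d_n(z)=\widehat d_{\rm opt}(z)$ where this lies in $D(z)$, and $d_n(z)=d^0(z)$ elsewhere. Then $\mathbb V(d_n)\in\mathcal V^0$. Since both criteria lie in $[0,\tau]$,

$$
\mathbb E\inf_{v\in\mathcal V^0}\|v-\mathbb V(\widehat d_{\rm opt})\|\le\sqrt2\,\tau\Pr\{\widehat d_{\rm opt}(Z)\notin D(Z)\}\to0. \qquad\square
$$

# B Proof of Theorem 2

The first lemma is deterministic and allows ties and atoms. We use the conventions $S(0-)=1$ and $F_j(0-)=0$.

**Lemma 1** (One node). *Let $F_1,F_2$ be the CIFs of a failure time, $F=F_1+F_2$ and $S=1-F$. Let $G:[0,\tau]\to[0,1]$ be measurable. Suppose that $S(\tau-)\ge c>0$, and that a finite sample satisfies $Y(\tau)\ge c$ and*

$$
|Y(t)-G(t)S(t-)|\le\eta,\qquad \Big|N_j(I)-\int_IG\,dF_j\Big|\le\eta \tag{S1}
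$$

*for all $t\in[0,\tau]$, all intervals $I\subseteq[0,\tau)$, and $j=1,2$. Then, for $t\in[0,\tau]$,*

$$
|\widehat F_j(t-)-F_j(t-)|\le7\eta/c^2,\qquad|\widehat S(t-)-S(t-)|\le14\eta/c^2 .
$$

*Proof of Lemma 1.* The weight $w$ in (1) satisfies $0\le w\le1/c$ on $[0,\tau]$. It is also nondecreasing there. Indeed, across a time at which $f$ of the $y$ subjects at risk fail and $g$ are censored, it is multiplied by $(y-f)/(y-f-g)\ge1$.

The sets $\{u\in[0,t):w(u)>x\}$ are therefore intervals. Apply (S1) to them and integrate over $x\in[0,1/c]$. Also multiply the first bound in (S1) by $w(t)$. This gives

$$
\Big|\widehat F_j(t-)-\int_{[0,t)}wG\,dF_j\Big|\le\frac\eta c,\qquad
|\widehat S(t-)-w(t)G(t)S(t-)|\le\frac\eta c. \tag{S2}
$$

It remains to show that $r=wG-1$ is small. Set

$$
U(t)=\int_{[0,t)}r\,dF,\qquad e(t)=r(t)S(t-)+U(t).
$$

Because $\widehat S+\widehat F_1+\widehat F_2=1=S+F$, adding the three bounds in (S2) gives $|e|\le3\eta/c$.

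The positive measure $d(1/S)$ on $[0,\tau)$ equals $dF(u)/\{S(u)S(u-)\}$. By Fubini's theorem,

$$
\int_{[0,t)}e\,d(1/S)=\int_{[0,t)}\frac{r(u)}{S(u)}\,dF(u)+\int_{[0,t)}r(u)\Big\{\frac1{S(t-)}-\frac1{S(u)}\Big\}dF(u)=\frac{U(t)}{S(t-)} .
$$

This measure gives $[0,t)$ mass less than $1/S(t-)$, so $|U|\le3\eta/c$. Hence $|r(t)|=|e(t)-U(t)|/S(t-)\le6\eta/c^2$.

Substituting $wG=1+r$ into (S2) bounds the error of $\widehat F_j$ by $\eta/c+6\eta/c^2\le7\eta/c^2$. Summing over $j$ bounds the error of $\widehat S$. $\square$

Say that a node, viewed as a box, *crosses* the hyperplane $z_\ell=s$ if it meets both $\{z_\ell\le s\}$ and $\{z_\ell>s\}$.

**Lemma 2** (One hyperplane). *Let a tree for arm $a$ satisfy Assumptions 4 and 5. Condition on the sample, and let $h\ge0$ be an integer with $\alpha^hn_a\ge2n_{\min}$. The expected number of arm-$a$ observations in terminal nodes that cross a given hyperplane $z_\ell=s$ is at most $n_a(1-\alpha\gamma)^h$.*

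*Proof of Lemma 2.* Every node of depth at most $h$ holds at least $\alpha^hn_a$ observations, so it is split. Give a node weight equal to its number of observations if it crosses the hyperplane, and weight zero otherwise. No split increases the total weight.

If a crossing node is split on coordinate $\ell$, one daughter does not cross: the left one if the cut point is at most $s$, and the right one otherwise. At least a fraction $\alpha$ of the weight is then lost. Given the splits at the node's ancestors, this happens with probability at least $\gamma$.

Each of the first $h$ levels thus multiplies the expected total weight by at most $1-\alpha\gamma$, and later splits cannot increase it. $\square$

*Proof of Theorem 2.* Fix $a$ and $k$, and write $\theta=\phi_k(a,\cdot)$. Define the measure $\nu(\cdot)=\Pr(Z\in\cdot\,,A=a)$, with empirical version $\nu_n$. Positivity gives $P_Z\le\nu/L$. A forest is an average of trees, so it suffices to show that $\mathbb E\int|\widehat\theta-\theta|\,d\nu\to0$ for a single tree estimate $\widehat\theta$, with a bound common to all trees.

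**Step 1: sampling error.** Code the treatments by integers, so that the observations lie in $\mathbb R^{p+3}$. Choose $b$ with $1-\beta<b<1/2$, and put

$$
\delta_n=n^{-b},\qquad \eta_n=n\delta_n/n_{\min}\to0 .
$$

Let $E_n$ be the event that $|\mathbb P_nR-PR|\le\delta_n$ for all boxes $R$. By (2), $\Pr(E_n)\to1$. Take $n$ so large that $\eta_n\le M/4$, $\delta_n\le L/2$ and $Ln/2\ge2n_{\min}$.

On $E_n$ we have $n_a\ge Ln/2$. Every terminal node $\mathcal L$ has $\nu_n(\mathcal L)\ge n_{\min}/n=\delta_n/\eta_n$, and so $0<\nu(\mathcal L)\le2\nu_n(\mathcal L)$. For every box $R\subseteq\{Z\in\mathcal L,A=a\}$,

$$
\Big|\frac{\mathbb P_nR}{\nu_n(\mathcal L)}-\frac{PR}{\nu(\mathcal L)}\Big|
\le\frac{|\mathbb P_nR-PR|+|\nu_n(\mathcal L)-\nu(\mathcal L)|}{\nu_n(\mathcal L)}\le2\eta_n. \tag{S3}
$$

In particular, the fractions $Y(t)$ and $N_j(I)$ in each terminal node are within $2\eta_n$ of the corresponding probabilities given $Z\in\mathcal L$ and $A=a$. Since $E_n$ covers all boxes, it does not matter how the nodes were chosen.

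**Step 2: nodes inside a grid cube.** Fix an integer $m\ge2$. The hyperplanes $z_\ell=i/m$, for $1\le\ell\le p$ and $1\le i<m$, divide $[0,1]^p$ into cubes whose sides are $[0,1/m],(1/m,2/m],\dots$. Choose functions $\theta_m$, constant on these cubes, such that

$$
\int|\theta-\theta_m|\,d\nu\to0\quad\text{as }m\to\infty .
$$

This is possible because continuous functions are dense in $L_1(\nu)$ and are uniform limits of such step functions.

Work on $E_n$. Let $\mathcal L$ be a terminal node that crosses none of the hyperplanes, so that it lies in one cube. Let $\bar S$, $\bar F_j$ and $\bar\theta$ be the $\nu$-averages over $z\in\mathcal L$ of $S(\cdot\mid a,z)$, $F_j(\cdot\mid a,z)$ and $\theta(z)$. By conditionally independent censoring,

$$
\begin{aligned}
\Pr(X\ge t\mid a,z)&=G(t\mid a,z)S(t-\mid a,z),\\
\Pr(X\in I,\Delta=j\mid a,z)&=\int_IG(u\mid a,z)\,F_j(du\mid a,z).
\end{aligned}
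$$

Pick $z_0\in\mathcal L$. For $z\in\mathcal L$, replacing $G(\cdot\mid a,z)$ by $G(\cdot\mid a,z_0)$ changes each right-hand side by at most $L_G/m$. Average over $\mathcal L$ and use (S3). Then (S1) holds for $\bar F_1$, $\bar F_2$ and $G(\cdot\mid a,z_0)$, with $\eta=2\eta_n+L_G/m$.

Assumption 2 gives $\bar S(\tau-)\ge M$ and $Y(\tau)\ge M-2\eta_n\ge M/2$. Apply Lemma 1 with $c=M/2$ and integrate over time. On $\mathcal L$,

$$
|\widehat\theta-\bar\theta|\le56\tau M^{-2}(2\eta_n+L_G/m). \tag{S4}
$$

Moreover, $\theta_m$ is constant on $\mathcal L$, so

$$
\int_{\mathcal L}|\bar\theta-\theta|\,d\nu
\le\nu(\mathcal L)\,|\bar\theta-\theta_m|+\int_{\mathcal L}|\theta_m-\theta|\,d\nu
\le2\int_{\mathcal L}|\theta-\theta_m|\,d\nu. \tag{S5}
$$

**Step 3: the remaining nodes.** Let $h_n$ be the largest integer with $\alpha^{h_n}Ln/2\ge2n_{\min}$. Then $h_n\to\infty$, because $n_{\min}=o(n)$.

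Condition on a sample in $E_n$. Apply Lemma 2 to each of the fewer than $pm$ hyperplanes, and use $\nu(\mathcal L)\le2\nu_n(\mathcal L)$. The terminal nodes that cross some hyperplane have expected total $\nu$-mass at most $2pm(1-\alpha\gamma)^{h_n}$.

On these nodes, and off $E_n$, we use $|\widehat\theta-\theta|\le\tau$. Adding (S4) and (S5) over the other nodes gives

$$
\begin{aligned}
\mathbb E\int|\widehat\theta-\theta|\,d\nu\le{}&\tau\Pr(E_n^c)+2\tau pm(1-\alpha\gamma)^{h_n}\\
&+56\tau M^{-2}(2\eta_n+L_G/m)+2\int|\theta-\theta_m|\,d\nu .
\end{aligned}
$$

The right-hand side is the same for every tree. Let $n\to\infty$ and then $m\to\infty$. $\square$

# C Ties in Phase 2

This example explains the form of Theorem 1 and is not used in its proof.

Let $Z$ be uniform on $[0,1]$, let $A\in\{0,1\}$ be an independent fair coin, and let $C=\tau=1$. Both treatments are feasible. In arm $a$, independently of $Z$, a patient fails at a uniform time in $(0,1)$ from cause 1 with probability $1/4$, and from cause 2 with probability $(1+a\alpha_\phi)/4$. Otherwise $T=2$. Then

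$$
\phi_1(a,z)=\tfrac34-\tfrac18a\alpha_\phi,\qquad\phi_2(a,z)=\tfrac18 .
$$

Both arms lie strictly within the tolerance. Every regime is therefore optimal, yet the two constant regimes have different values.

Use one tree per arm, split at sample medians, with $n_{\min}$ as in Assumption 4. Assumptions 1–6 then hold. With no censoring before $\tau$, $\widehat\phi_2(a,Z)$ is a node average of $(1-T)_+\mathbf 1\{\epsilon=1\}$. This variable has the same joint law with $Z$ in both arms, so $\widehat\phi_2(0,Z)$ and $\widehat\phi_2(1,Z)$ are exchangeable.

Because the failure times before $\tau$ are continuous, the two estimates almost surely differ unless both are zero. By Theorem 2, with probability tending to one they are positive and $\widehat A^s(Z)=\{0,1\}$. Thus $\Pr\{\widehat d_{\rm opt}(Z)=0\}\to1/2$, and $\mathbb E\,\mathbb V(\widehat d_{\rm opt})$ tends to the midpoint of the values of the two constant regimes. Since values are bounded, $\mathbb V(\widehat d_{\rm opt})$ converges in probability to neither of them.
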